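# A TRAILING WINDOW CANNOT INFLATE NOISELESS RANK-ONE PATTERN MOTION BELOW A QUARTER TURN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pattern change in a multivariate stream can be scored by the distance that the leading eigenvector of a trailing-window covariance travels. Long windows are known to suppress this score. We ask whether a window can also inflate it, so that a change in forcing exaggerates a change in pattern.

For noiseless rank-one streams we find a sharp threshold. If the pattern travels less than π/2 inside each window, the reported path is no longer than the true path, for every amplitude schedule, window length and dimension. For every larger allowance, the ratio of reported to true motion is unbounded as the window grows, even with amplitudes arbitrarily close to constant. The bound holds although the eigenvector map expands transport distances at every scale. Its proof rests on an exchange identity between the sample entering the window and the sample leaving it.

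In the same model, inflation on a cone of half-angle ψ is impossible exactly when ψ ≤ π/8. For windows with at most π/4 of motion, a taper excludes inflation exactly when it is log-concave. We also give a finite-sample bound under isotropic Gaussian noise, and show that no such threshold exists in rank k ≥ 2 in dimension at least 2k.

## 1 INTRODUCTION

A field can change because its pattern moves or because a fixed pattern is forced more strongly. Anonymous (2026) separates these readings by *mean pattern motion*: extract the leading subspace of each trailing window and average the Grassmann distance between lagged estimates. That work shows that a long window can erase an excursion. We ask the converse. When the monitor reports a certain amount of motion, must the pattern have moved at least that much, whatever the forcing did?

There is reason to doubt it. The monitor averages lines with weights set by the forcing, and the space of lines is positively curved. Even in a plane, moving a fraction ε of the weight between two equally weighted lines at angle θ turns the leading eigenvector by about ε tan θ, which exceeds εθ. Table 1 shows when these local excesses cancel and when they accumulate.

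**Table 1: Worst-case ratio of reported to true motion in noiseless streams.** The rank is one except in the last row. The sweep (Def. 2) is at most the distance travelled inside a window. Cone rows take the worst case over window lengths w.

| Regime | Worst-case ratio |
|---|---|
| Sweep below π/2 | exactly 1 |
| Sweep β ∈ (π/2, π), w ≥ 3 | between 1 + (w − 2)(1 − π/(2β)) and w |
| Same sweep, squared amplitudes in [1 − δ, 1 + δ], δ ∈ (0, 1) | unbounded in w |
| Cone, ψ ≤ π/8 | exactly 1 |
| Cone, π/8 < ψ < π/4 | above 1, at most 1/cos 2ψ |
| Cone, ψ ≥ π/4 | infinite |
| Rank k ≥ 2, dimension ≥ 2k, w a multiple of k, arbitrarily small motion | at least √k |

**Related work.** The leading line of an average of projectors is an extrinsic mean (Bhattacharya & Patrangenaru, 2003). In Euclidean space, weighted moving averages shorten paths by a classical total-positivity argument (Karlin, 1968). The argument extends to nonpositive curvature, where barycentres contract transport distance (Sturm, 2003). In positive curvature, barycentre inequalities lose a factor that depends on the radius (Gietl, 2024). For our monitor, eigenvector perturbation theory loses the factor 1/cos 2ψ on a ball of radius ψ (App. A.6).

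Eigenpath lengths have also been bounded through spectral gaps (Chiang et al., 2014; Han & Choi, 2026). Other work treats noise-driven motion of windowed eigenvectors (Allez & Bouchaud, 2012), flips of the principal axis of moving points (Meulemans et al., 2019), and low-rank approximations that change little over time (Woodruff & Zhou, 2026).

**Research gap.** We know of no earlier bound with constant one for this monitor, and no determination of where such a bound fails. The tracking bound of Anonymous (2026) has an error term proportional to the motion inside a window. That work removes the term only asymptotically, for smooth drift at constant amplitude.

**Our contributions.** **(1)** We show that forcing can inflate motion without bound once a window may sweep more than a quarter turn, and that higher rank allows inflation at every scale (§3). **(2)** For noiseless rank-one streams, we rule out inflation below a quarter turn and classify the safe tapers for windows with at most π/4 of motion (§4). **(3)** Under isotropic Gaussian noise and the same sweep condition, we bound the score with no drift remainder (§5). **(4)** We locate the two critical angles of the constant-angle construction (§6).

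## 2 PROBLEM FORMULATION: TRUE VERSUS REPORTED MOTION

**Model and scores.** Unless stated otherwise, we observe

$$x_t=\alpha_tu_t\in\mathbb R^n,\qquad t=1,\dots,T,$$

with $n\ge2$, unit vectors $u_t$ and amplitudes $\alpha_t\neq0$. The pattern is $S_t=\mathrm{span}(u_t)$, with projector $P_t=u_tu_t^\top$. The *forcing* is the sequence of masses $m_t=\alpha_t^2>0$. We identify a unit vector with its line and write $d(u,u')=\arccos|\langle u,u'\rangle|$. Set

$$\eta_t=d(S_{t-1},S_t),\qquad \ell_t=\sum_{s=2}^t\eta_s,\qquad L=\ell_T.$$

For an interval $I$ of times, $\hat S_I$ is a leading eigenline of $\Sigma_I=\sum_{s\in I}m_sP_s$, with ties broken arbitrarily. For the trailing window $I=[t-w+1,t]$ we write $\hat S_t$.

**Definition 1 (Inflation).** The *reported motion* is $\hat L=\sum_{t=w+1}^Td(\hat S_{t-1},\hat S_t)$. The monitor *inflates* the path if $\hat L>L$.

**Definition 2 (Sweep).** The *sweep* of an interval $I$ is

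$$\beta(I)=\max\{d(S_i,S_j)+d(S_j,S_l):\ i\le j\le l\text{ in }I\}.$$

We write $\beta_w$ for the largest sweep of a window of length $w$.

The sweep is at most the path length inside $I$. It is also at most twice the diameter of the patterns in $I$. A small sweep therefore allows both slow drift over long distances and rapid hopping between nearby lines.

## 3 INFLATION BEYOND A QUARTER TURN

Two jumps in a plane are enough to produce inflation.

**Construction 1 (Three-block records).** Fix $\theta\in(\pi/4,\pi/2)$ and $1\le H\le w-2$. In a plane, take $w$ samples on the line at angle $\theta_-$, then $H$ samples at angle $0$, then $w$ samples at angle $\theta$. The choice $\theta_-=-\theta$ is a *two-step drift*, and $\theta_-=\theta$ is a *leave-and-return*. In both cases $L=\beta_w=2\theta$.

**Theorem 1 (Inflation).** *Consider noiseless rank-one streams, and fix $\beta=2\theta\in(\pi/2,\pi)$.*

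(i) *Every path and forcing satisfy $\hat L\le wL$.*

(ii) *For each $w\ge3$, the two-step drift with $H=1$ satisfies*

$$\sup_{\text{forcing}}\hat L/L\ \ge\ 1+(w-2)\Big(1-\frac{\pi}{2\beta}\Big).$$

(iii) *For each $\delta\in(0,1)$ there is $c=c(\beta,\delta)>0$ such that, for infinitely many $w$, a two-step drift with all masses in $[1-\delta,1+\delta]$ has $\hat L/L\ge c\log w$.*

(iv) *The leave-and-return path with $H=1$ satisfies*

$$\sup_{w,\ \text{forcing}}\hat L/L\ \ge\ \frac{\pi/2+\tan(\beta-\pi/2)}{\beta}>1.$$

*In the examples for* (ii)–(iv), *every window has a simple leading eigenvalue (App. A.1).*

In rank $k$ we observe $x_t=U_ta_t$, where $U_t$ is an orthonormal frame for $S_t$. The monitor uses leading $k$-dimensional eigenspaces, and $d$ is the Euclidean norm of the principal angles. Here small motion gives no protection.

**Proposition 1 (No threshold in higher rank).** *Let $k\ge2$, $n\ge2k$, and let $w$ be a multiple of $k$. There are noiseless unit-norm rank-$k$ streams with a single, arbitrarily small pattern jump such that every window has $\sum a_sa_s^\top=(w/k)I_k$, yet $\hat L=\sqrt k\,L$ (App. A.1).*

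## 4 NO INFLATION BELOW A QUARTER TURN

Our main result also allows windows of varying length, including disjoint blocks and windows chosen from the data.

**Theorem 2 (Quarter-turn theorem).** *In a noiseless rank-one stream, let $I_1,\dots,I_J$ be intervals whose left and right endpoints are nondecreasing. Suppose each has sweep less than $\pi/2$. Then, for every forcing, each $\Sigma_{I_r}$ has a simple leading eigenvalue and*

$$\sum_{r=1}^{J-1}d(\hat S_{I_r},\hat S_{I_{r+1}})\le L.$$

*In particular, if $\beta_w<\pi/2$, then $\hat L\le L$, and for every lag $\Delta\ge1$,*

$$\sum_{t=w+\Delta}^Td(\hat S_t,\hat S_{t-\Delta})\le\Delta L\qquad\text{(App. A.3).}\tag{1}$$

A single jump between two plateaus of length $w$ gives $\hat L=L$. Theorem 1 shows that $\pi/2$ cannot be increased for any $w\ge3$, whether windows are measured by sweep or by path length.

**Exchange of samples.** The proof does not work with the speed of the eigenvector, which depends on the whole spectrum. It uses a majorant that is exact in a plane. For $\Sigma\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and leading unit eigenvector $v$, set

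$$g(\Sigma)=2\lambda_1-\operatorname{tr}\Sigma,\qquad N_x(\Sigma)=\frac{\sin\big(2d(x,v)\big)}{2g(\Sigma)}\quad\text{when }g(\Sigma)>0.\tag{2}$$

Adding mass along the unit vector $x$ moves $v$ at speed at most $N_x$. Measured by this majorant, adding the new sample before dropping the old one costs no more than the opposite order.

**Lemma 1 (Exchange).** *Let $x,y$ be unit vectors, let $\Sigma_0\succeq0$, and put $\Sigma(s,t)=\Sigma_0+sxx^\top+tyy^\top$ on $[0,p]\times[0,q]$, with $p,q>0$. Write $a=d(x,v)$ and $b=d(y,v)$. If $g>0$ and $a+b<\pi/2$ on the rectangle, then*

$$\int_0^qN_y(\Sigma(p,t))\,dt+\int_0^pN_x(\Sigma(s,q))\,ds\ \le\ \int_0^pN_x(\Sigma(s,0))\,ds+\int_0^qN_y(\Sigma(0,t))\,dt.$$

The lemma follows from the identity

$$\partial_tN_x+\partial_sN_y=-\frac{(1+\rho)\sin(2a+2b)}{2g^2},\qquad|\rho|\le1,\tag{3}$$

in which all the anisotropy of $\Sigma$ enters through the single number $\rho$ (App. A.2). Repeated exchanges shrink each window to one sample, where the monitor follows the true path. The threshold appears where the sine in (3) changes sign.

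**Tapers.** A taper $h_0,\dots,h_{w-1}>0$ replaces the window covariance by $\sum_sh_{t-s}m_sP_s$. It is *log-concave* if $h_r^2\ge h_{r-1}h_{r+1}$ for $1\le r\le w-2$. Triangular, Gaussian and exponential tapers are examples.

**Theorem 3 (Safe tapers).** *Consider noiseless rank-one streams.*

(i) *If the taper is log-concave and the path length inside each window is at most $\pi/4$, then $\hat L\le L$ for every forcing.*

(ii) *If the taper is not log-concave, a single jump of any size in $(0,\pi/2)$ between two plateaus of length $w$ is inflated by some forcing (App. A.4).*

## 5 PATTERN MOTION UNDER NOISE

Theorem 2 lets us compare a noisy window with its own noiseless version instead of with the current pattern. Motion inside the window then contributes no additive bias.

**Corollary 1 (Finite-sample bound).** *Let $x_t=\alpha_tu_t+\varepsilon_t$ with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2I_n)$. Suppose the path and forcing are deterministic, $|\alpha_t|\ge A>0$, and $\beta_w\le\beta<\pi/2$. Let $\tilde S_t$ be the leading line of the noisy window covariance. For $\delta\in(0,1)$, set*

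$$\nu=\frac\sigma A,\qquad \epsilon=\frac{2\sqrt n+\sqrt{2\log(3T/\delta)}}{\sqrt w},\qquad \zeta=\frac{\pi\{2\nu\epsilon+\nu^2(2\epsilon+\epsilon^2)\}}{\cos^2\beta}.$$

*With probability at least $1-\delta$, simultaneously for all lags $\Delta\ge1$,*

$$\frac1T\sum_{t=w+\Delta}^Td(\tilde S_t,\tilde S_{t-\Delta})\le\Delta\,\frac LT+2\zeta\qquad\text{(App. A.5).}$$

Subtracting $2\zeta$ from the score and dividing by $\Delta$ gives a lower confidence bound on the true mean motion $L/T$. The bound needs no smoothness, no upper limit on the amplitudes and no relation between $\Delta$ and $w$.

## 6 CRITICAL ANGLES OF THE CONSTANT-ANGLE CONE

Anonymous (2026) builds equal-norm pairs on the cone $\mathcal C_\psi$ of lines at angle $\psi\in(0,\pi/2)$ to a fixed axis, with $n\ge3$. Let $\Gamma(\psi)$ be the supremum of $\hat L/L$ over nonconstant paths on this cone, all forcings and all untapered windows.

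**Theorem 4 (Two critical angles).** *For noiseless rank-one streams, $\Gamma(\psi)=1$ if $\psi\le\pi/8$, and $\Gamma(\psi)=\infty$ if $\psi\ge\pi/4$. Between these angles,*

$$1<\frac{\pi/2-\cot4\psi}{4\psi}\le\Gamma(\psi)\le\frac1{\cos2\psi}\qquad\text{(App. A.6).}$$

The two bounds have the same order as $\psi\uparrow\pi/4$.

The CORAL benchmark of that work uses $\psi=\pi/6$, so its cone admits inflation. Its drift and leave-and-return schedules, however, have total length below $\pi/2$. Theorem 2 covers their noiseless versions for every window and forcing. Its hopping schedule has sweep $2\pi/3$ when $w\ge3$ and is not covered.

## 7 DISCUSSION AND CONCLUSION

In a noiseless rank-one stream with sweep below a quarter turn, forcing can delay, concentrate or suppress reported motion, but it cannot raise the total above the true motion. Beyond a quarter turn, even a small modulation of the forcing can make two jumps look like an arbitrarily long path.

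**Limitations and outlook.** We do not determine $\Gamma(\psi)$ exactly between the critical angles, and we do not claim that $\pi/4$ is optimal in Theorem 3. Our rank-one counterexamples vary the amplitude, so the threshold for exactly constant amplitude may be larger. Corollary 1 assumes isotropic Gaussian noise and a known bound on the sweep.

## A DETAILED PROOFS

**Proof map.** Shared facts come first. Appendix A.1 proves the results of §3. Appendices A.2–A.3 prove Lemma 1 and Theorem 2. Appendices A.4–A.6 treat tapers, noise and the cone.

**Planar formula.** Suppose lines in one plane have angles $\theta_j$ and masses $m_j$, and put $Y=\sum_jm_je^{2\mathrm i\theta_j}$. On that plane their covariance is

$$\frac{\sum_jm_j}2I+\frac12\begin{pmatrix}\operatorname{Re}Y&\operatorname{Im}Y\\ \operatorname{Im}Y&-\operatorname{Re}Y\end{pmatrix}.$$

If $Y\ne0$, the leading eigenvalue is simple and the leading line has angle $\frac12\arg Y$.

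**First-order perturbation.** Let $\Sigma\succeq0$ have $g>0$. Then $\lambda_1-\lambda_2\ge g$, so the operator $R=(\lambda_1I-\Sigma)^{-1}$ on $v^\perp$ has norm at most $1/g$. Differentiating $\Sigma v=\lambda_1v$ gives

$$\dot\lambda_1=v^\top\dot\Sigma v,\qquad\dot v=R(I-vv^\top)\dot\Sigma v.\tag{4}$$

If $\dot\Sigma=xx^\top$ with $x=\cos a\,v+\sin a\,\xi$, where $\xi\perp v$ is a unit vector and $a\in[0,\pi/2]$, then

$$\dot g=\cos2a,\qquad\dot v=\tfrac12\sin2a\,R\xi,\qquad\|\dot v\|\le N_x.\tag{5}$$

Equality holds in the last bound when $x$ and the range of $\Sigma$ lie in one plane.

**Lemma 2 (Enclosure).** *Let $\Sigma=\sum_jm_jz_jz_j^\top$, with unit vectors $z_j$, masses $m_j\ge0$ and $M=\sum_jm_j>0$.*

(i) *If $d(x,z_j)+d(z_j,y)\le\beta<\pi/2$ for all $j$, then $g\ge M\cos^2\beta$ and $d(x,v)+d(v,y)<\pi/2$.*

(ii) *If $d(x,z_j)\le\psi<\pi/4$ for all $j$, then $g\ge M\cos2\psi$ and $d(x,v)\le\psi$.*

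*Proof.* For a unit vector $z$ at distances $a,b$ from $x,y$, put

$$F(z)=\langle x,z\rangle^2+\langle y,z\rangle^2-1=\cos(a+b)\cos(a-b).$$

Then $F\le1$, and $F(z)>0$ exactly when $a+b<\pi/2$.

Under (i), $F(z_j)\ge\cos^2\beta>0$. Hence $M<x^\top\Sigma x+y^\top\Sigma y\le2\lambda_1$, which says that $g>0$. Let $v=v_1,\dots,v_n$ be orthonormal eigenvectors. Bessel's inequality gives $F(v_i)\le-F(v)$ for $i\ge2$. Therefore

$$\sum_jm_jF(z_j)=\sum_i\lambda_iF(v_i)\le gF(v).\tag{6}$$

The left side is at least $M\cos^2\beta$, and both claims follow.

For (ii), take $y=x$, so that $F(z)=\cos(2d(x,z))$. Now (6) gives $M\cos2\psi\le gF(v)$. Use $F(v)\le1$ for the first claim and $0<g\le M$ for the second. □

### A.1 Inflation (Theorem 1 and Proposition 1)

*Proof of Theorem 1(i).* We claim that $d(\hat S_{t-1},\hat S_t)\le\ell_t-\ell_{t-w}$. This is immediate if the right side is at least $\pi/2$. Otherwise, join $S_{t-w},\dots,S_t$ by shortest arcs. These lines lie within $(\ell_t-\ell_{t-w})/2<\pi/4$ of the midpoint of the resulting curve. By Lemma 2(ii), so do $\hat S_{t-1}$ and $\hat S_t$, which proves the claim. Summing over $t$ counts each $\eta_s$ at most $w$ times. □

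For the other parts, index the windows containing the whole middle block by the number $r\in\{0,\dots,w-H\}$ of samples they take from the third block. Let $p_r$ and $q_r$ be their masses in the first and third blocks. Any strictly decreasing $(p_r)$ with $p_{w-H}=0$ and strictly increasing $(q_r)$ with $q_0=0$ arise from a forcing, by taking successive differences. Masses not otherwise specified equal $1$. Every other window contains at most two lines, at angle $\theta<\pi/2$, and so has $Y\neq0$.

*Proof of (ii).* Give the middle sample mass $-2\cos2\theta>0$. Then

$$Y_r=(p_r-1)e^{-2\mathrm i\theta}+(q_r-1)e^{2\mathrm i\theta}.$$

For $\epsilon\in(0,1)$, choose

$$q_r=1-\epsilon^{3r}\quad(0\le r\le w-1),\qquad p_r=1+\epsilon^{3r+(-1)^r}\quad(0\le r\le w-2).$$

These sequences are strictly monotone, and every $Y_r$ is nonzero.

Let $\epsilon\to0$. For $r\le w-2$, the reported angle tends to $\theta-\pi/2$ when $r$ is even and to $-\theta$ when $r$ is odd. For $r=w-1$ it tends to $\pi/2-\theta$. The first and last windows of the record report $-\theta$ and $\theta$.

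Put $\kappa=2\theta-\pi/2$. In the limit, the first $w-1$ steps have length $\kappa$, the next has length at least $\pi/2-\kappa$, and the last has length $\kappa$. Their sum is at least $(w-2)\kappa+2\theta$. Divide by $L=2\theta$. □

*Proof of (iii).* Take $K$ odd and large. Spread the mass $-2K\cos2\theta$ equally over $H=\lceil-2K\cos2\theta\rceil$ middle samples, and put $w=2K+H\le4K$. Let $o_r$ be $1$ for odd $r$ and $0$ for even $r$, and choose

$$p_r=2K-r+\delta o_r,\qquad q_r=r+\delta o_r\qquad(0\le r\le2K).$$

For large $K$, all masses lie in $[1-\delta,1+\delta]$. The planar formula gives

$$Y_r=2\delta o_r\cos2\theta-2\mathrm i(K-r)\sin2\theta,$$

which never vanishes because $K$ is odd. For odd $r<K$, the step from window $r-1$ to window $r$ has length

$$\tfrac12\arctan\frac{\delta|\cot2\theta|}{K-r}.$$

These lengths sum to at least $c'\log K$ for some $c'=c'(\beta,\delta)>0$, while $L=\beta$. □

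*Proof of (iv).* Give the middle sample mass $1$. Put $\mu=-\cos2\theta$ and $w=2K+1$, and choose

$$p_r=\mu-\frac\mu K\lfloor r/2\rfloor,\qquad q_r=\frac\mu K\lceil r/2\rceil.$$

These sequences are only weakly monotone, so some masses are zero for now. We have

$$e^{-2\mathrm i\theta}Y_r=\frac\mu Ko_r-\mathrm i\sin2\theta\ne0.$$

Windows $r=0$ and $r=2K$ report a line at distance $\pi/4$ from the base line, which the first and last windows of the record report. Hence

$$\hat L=\frac\pi2+K\arctan\frac{|\cot2\theta|}K\ \longrightarrow\ \frac\pi2+\tan\Big(\beta-\frac\pi2\Big)\qquad(K\to\infty).$$

By continuity, replacing the zero masses with small positive ones changes $\hat L$ arbitrarily little. The limit exceeds $\beta$ because $\tan z>z$ on $(0,\pi/2)$. □

*Proof of Proposition 1.* Fix $\theta\in(0,\pi/2)$. Use the frame $(e_j)_{j\le k}$ for $w$ steps, then the frame $(\cos\theta\,e_j+\sin\theta\,e_{k+j})_{j\le k}$ for $w$ steps. Thus $L=\sqrt k\,\theta$. Let $a_t$ cycle through the standard basis of $\mathbb R^k$.

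Each window covariance splits over the planes $\mathrm{span}(e_j,e_{k+j})$. Each block has trace $w/k$ and distinct eigenvalues, so exactly one of its eigenvalues exceeds $w/(2k)$. The leading $k$-space is therefore the sum of the blockwise leading lines. Only one block changes at each step, and each block's line turns monotonically through $\theta$. Hence $\hat L=k\theta$. □

### A.2 Exchange (Lemma 1)

*Proof.* The leading eigenvalue is simple on the rectangle, so $g$ and $vv^\top$ are real-analytic near it. The functions $\cos a=\|vv^\top x\|$ and $\sin a=\|(I-vv^\top)x\|$ are Lipschitz, and likewise for $b$. Hence $N_x$ and $N_y$ are Lipschitz, and the left side of the claimed inequality minus the right side equals

$$\int_0^p\!\!\int_0^q(\partial_tN_x+\partial_sN_y)\,dt\,ds.$$

If $a$ or $b$ vanishes identically, the leading line is constant. Since $R$ is invertible, (5) then forces $\sin2a=\sin2b=0$, and both sides are zero. Otherwise the analytic functions $\sin^2a$ and $\sin^2b$ vanish only on a null set.

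Off that set, choose signs so that

$$x=\cos a\,v+\sin a\,\xi,\qquad y=\cos b\,v+\sin b\,\chi,$$

with unit vectors $\xi,\chi\perp v$. Put $\rho=g\,\xi^\top R\chi$. Then $|\rho|\le1$, because $\|R\|\le1/g$.

Differentiate $\cos a=\langle x,v\rangle$ in $t$ and $\cos b=\langle y,v\rangle$ in $s$. By (5) and the symmetry of $R$,

$$\partial_ta=-\frac{\rho\sin2b}{2g},\qquad\partial_sb=-\frac{\rho\sin2a}{2g},\qquad\partial_tg=\cos2b,\qquad\partial_sg=\cos2a.$$

Substituting in (2) gives

$$\partial_tN_x=-\frac{\rho\cos2a\sin2b+\sin2a\cos2b}{2g^2},\qquad\partial_sN_y=-\frac{\rho\cos2b\sin2a+\sin2b\cos2a}{2g^2}.$$

Their sum is (3). It is nonpositive because $0\le2a+2b<\pi$. □

### A.3 The quarter-turn theorem (Theorem 2)

*Proof.* Call an interval *admissible* if its sweep is below $\pi/2$. Subintervals of admissible intervals are admissible. If $[i,j]$ is admissible, Lemma 2(i) applies with $x=u_i$ and $y=u_j$ to every nonzero nonnegative combination of $P_i,\dots,P_j$. Each such matrix has $g>0$, hence a simple leading eigenvalue, and satisfies the angle condition of Lemma 1.

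**Step 1: costs of adding and dropping.** For admissible $[i,j]$ with $i<j$, define

$$A_{i,j}=\int_0^{m_j}N_{u_j}(\Sigma_{[i,j-1]}+tP_j)\,dt,\qquad D_{i,j}=\int_0^{m_i}N_{u_i}(\Sigma_{[i+1,j]}+sP_i)\,ds.$$

By (5),

$$d(\hat S_{[i,j-1]},\hat S_{[i,j]})\le A_{i,j},\qquad d(\hat S_{[i,j]},\hat S_{[i+1,j]})\le D_{i,j}.\tag{7}$$

For an interval of two samples, everything lies in a plane and $N$ is the exact speed. As sample $j$ is added and sample $j-1$ is then dropped, the planar formula shows that the leading line moves monotonically along the shortest arc from $S_{j-1}$ to $S_j$. Thus

$$A_{j-1,j}+D_{j-1,j}=\eta_j.\tag{8}$$

For $j-i\ge2$, Lemma 1 with $\Sigma_0=\Sigma_{[i+1,j-1]}$, $p=m_i$ and $q=m_j$ gives

$$A_{i,j}+D_{i,j}\le D_{i,j-1}+A_{i+1,j}.\tag{9}$$

**Step 2: a position along the true path.** Assign to each admissible interval the number

$$\Phi[i,j]=\ell_j-\sum_{s=i}^{j-1}D_{s,j}.$$

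For $i<j$, dropping the oldest sample gives

$$\Phi[i+1,j]-\Phi[i,j]=D_{i,j}.\tag{10}$$

For adding the newest sample, (8) and (9) give

$$\begin{aligned}\Phi[i,j]-\Phi[i,j-1]&=\eta_j-D_{j-1,j}+\sum_{s=i}^{j-2}(D_{s,j-1}-D_{s,j})\\&\ge A_{j-1,j}+\sum_{s=i}^{j-2}(A_{s,j}-A_{s+1,j})=A_{i,j}.\end{aligned}\tag{11}$$

Since $\Phi[i,i]=\ell_i$, it follows that $\ell_i\le\Phi[i,j]\le\ell_j$. In particular, $\Phi$ takes values in $[0,L]$.

**Step 3: telescoping.** Let $I=[i,j]$ and $I'=[i',j']$ be admissible, with $i\le i'$ and $j\le j'$. If $i'\le j$, drop samples until the interval is $[i',j]$, then add samples until it is $I'$. If $i'>j$, drop samples down to $[j,j]$, pass through the singletons up to $[i',i']$, then add samples.

Every interval visited is admissible. By (7), (10) and (11), each addition or removal moves the leading line by at most the increase in $\Phi$. A move between consecutive singletons does so with equality. Therefore

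$$d(\hat S_I,\hat S_{I'})\le\Phi(I')-\Phi(I).$$

Summing over $I_1,\dots,I_J$ proves the first claim. For (1), bound each lagged distance by the sum of its $\Delta$ one-step distances. Each one-step distance is counted at most $\Delta$ times. □

### A.4 Tapers (Theorem 3)

We compare the path with its straightened version, in the spirit of Schur's comparison theorem for curves. Log-concavity plays its usual role from total positivity (Karlin, 1968).

*Proof of (i).* The case $w=1$ is trivial. For nonzero weights $\omega_s\ge0$ supported in one window, put

$$\Sigma=\sum_s\omega_sP_s,\qquad Y=\sum_s\omega_se^{2\mathrm i\ell_s}.$$

Let $\varphi(\omega)$ be the value of $\frac12\arg Y$ between the smallest and largest $\ell_s$ on the support. It is well defined because these differ by at most $\pi/4$, and it lies in $[0,L]$.

Write $d_{ij}=d(S_i,S_j)$, so $d_{ij}\le|\ell_i-\ell_j|\le\pi/4$. Lemma 2(i) gives $g>0$. Since $\operatorname{tr}\Sigma^2\le\lambda_1^2+(\operatorname{tr}\Sigma-\lambda_1)^2$,

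$$g^2\ge2\operatorname{tr}\Sigma^2-(\operatorname{tr}\Sigma)^2=\sum_{i,j}\omega_i\omega_j\cos2d_{ij}\ge|Y|^2.$$

Suppose $\omega,\omega'$ are supported in a common window and $c_{ij}:=\omega_i\omega'_j-\omega_j\omega'_i\ge0$ for $i<j$. Along their linear interpolation,

$$[\Sigma,\dot\Sigma]=\sum_{i<j}c_{ij}[P_i,P_j].$$

Equation (4) gives $\dot v=-R^2[\Sigma,\dot\Sigma]v$, and $\|[P_i,P_j]\|=\frac12\sin2d_{ij}$. Hence

$$\|\dot v\|\le\frac{\sum_{i<j}c_{ij}\sin2(\ell_j-\ell_i)}{2|Y|^2}=\dot\varphi.$$

So the leading line moves by at most $\varphi(\omega')-\varphi(\omega)$.

Pass from the weights at time $t-1$ to those at time $t$ in two such moves. First delete the oldest weight, for which $c_{ij}\ge0$ is clear. Then interpolate to the new weights. In the second move $c_{it}\ge0$, and for $i<j<t$,

$$c_{ij}=m_im_j(h_{t-1-i}h_{t-j}-h_{t-1-j}h_{t-i})\ge0,$$

because $h_{r+1}/h_r$ is nonincreasing in $r$. The increments of $\varphi$ sum to at most $L$. □

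*Proof of (ii).* Choose $r$ with $h_r^2<h_{r-1}h_{r+1}$. Let the jump occur between times $w$ and $w+1$. Give these two samples mass $1$ and all others a small mass. The reported line stays on the shortest arc between the two patterns, and its position increases strictly with the ratio of new to old weight.

At times $w+r$ and $w+r+1$, this ratio is arbitrarily close to $h_{r-1}/h_r$ and $h_r/h_{r+1}$, respectively, so it decreases. The reported line crosses the whole arc and makes a backward step on the way. Thus $\hat L>L$. □

### A.5 Noise (Corollary 1)

*Proof.* We use two published bounds.

- For a $p\times q$ standard Gaussian matrix, $s_{\max}\le\sqrt p+\sqrt q+\tau$ with probability at least $1-e^{-\tau^2/2}$. If $p\ge q$, then $s_{\min}\ge\sqrt p-\sqrt q-\tau$ with the same probability (Davidson & Szarek, 2001).
- A symmetric perturbation $E$ turns a leading eigenvector through an angle whose sine is at most $2\|E\|/(\lambda_1-\lambda_2)$, where the gap is that of the unperturbed matrix (Yu et al., 2015).

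Write the $w\times n$ data matrix of a window as $B+Z$, with signal $B$ and noise $Z$. Put $M=\operatorname{tr}B^\top B\ge wA^2$. The Gram matrix of the data is $B^\top B+w\sigma^2I+E$, where

$$E=B^\top Z+Z^\top B+(Z^\top Z-w\sigma^2I).$$

Take $\tau=\sqrt{2\log(3T/\delta)}$. Apply the Gaussian bounds to $Z$, and apply the upper bound to its projection on the column space of $B$, which has dimension at most $n$. With probability at least $1-\delta$, every window satisfies

$$\|B^\top Z\|\le\sigma\epsilon\sqrt{Mw},\qquad\|Z^\top Z-w\sigma^2I\|\le w\sigma^2(2\epsilon+\epsilon^2).$$

The bound on $s_{\min}$ is needed only when $\epsilon<1$, in which case $n<w$.

On this event, $\|E\|/M\le2\nu\epsilon+\nu^2(2\epsilon+\epsilon^2)$. By Lemma 2(i), the unperturbed gap is at least $M\cos^2\beta$. An angle in $[0,\pi/2]$ is at most $\pi/2$ times its sine, so $d(\tilde S_t,\hat S_t)\le\zeta$ for all $t$. The triangle inequality and (1) finish the proof. □

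### A.6 The cone (Theorem 4)

*Proof.* **Narrow cones.** Taking $w=1$ gives $\Gamma\ge1$. If $\psi<\pi/8$, every sweep is at most $4\psi<\pi/2$, and Theorem 2 applies. For $\psi=\pi/8$, move the patterns slightly towards the axis and pass to the limit. The leading lines converge because Lemma 2(ii) keeps the gap positive.

**Lower bounds.** The cone contains two lines at every distance $\theta\le2\psi$ with $\theta<\pi/2$. Apply Theorem 1(iv) in their span. For $\pi/8<\psi<\pi/4$, take $\theta=2\psi$. For $\psi\ge\pi/4$, let $\theta\uparrow\pi/2$.

**Upper bound.** This is the standard combination of monotone coupling and eigenvector perturbation. Let $\psi<\pi/4$, and let $\gamma:[0,L]\to\mathrm{Gr}(1,n)$ join the patterns by shortest arcs at unit speed. It stays in the convex ball of radius $\psi$ about the axis.

Let $Q_t$ be the quantile function of the probability measure that gives $\ell_s$ weight proportional to $m_s$, for $s$ in window $t$. Sliding the window removes a leftmost atom and adds a rightmost one, so $Q_t\ge Q_{t-1}$. The matrices

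$$\Sigma(\tau)=\int_0^1P_{\gamma((1-\tau)Q_{t-1}(p)+\tau Q_t(p))}\,dp,\qquad0\le\tau\le1,$$

join the two normalised window covariances. They satisfy $\|\dot\Sigma\|\le\int_0^1(Q_t-Q_{t-1})$ almost everywhere, and $g\ge\cos2\psi$ by Lemma 2(ii). By (4),

$$d(\hat S_{t-1},\hat S_t)\le\frac1{\cos2\psi}\int_0^1(Q_t-Q_{t-1})\,dp.$$

The integrals telescope to at most $L$. □
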